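# A Short Proof of the Lower Bound for Consistent PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online algorithm for principal component analysis (PCA) should capture most of the variance while changing its output little. The main theorem of Hara and Yoshida (2026) states that, already in the plane, maintaining a $(1-\varepsilon)$-approximation requires total squared movement $\Omega(1/\varepsilon)$. We prove this theorem in a few lines. On one fixed stream, the approximation requirement is exactly a bound on a single coordinate of the output, and the bounded coordinate changes at every step. The argument also corrects the published proof, whose instance admits an optimal solution that never moves. It extends to unit input vectors, additive error, and any fixed number of components.

## 1 INTRODUCTION

PCA summarizes a dataset by its directions of largest variance. When the data arrive one point at a time, these directions must be updated, and every update disturbs whatever was built on them. How much change does accuracy force?

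Hara and Yoshida (2026) measure change by *inconsistency*, the sum of squared distances between consecutive outputs. They give an algorithm with inconsistency $O(k/\varepsilon)$ for $k$ components. Their Theorem 3.3, the only theorem of that paper, is a lower bound of $\Omega(1/\varepsilon)$ for one component in $\mathbb{R}^2$.

We give a shorter proof of this lower bound (Theorem 3.2). If one unit vector in the plane has a small first coordinate and another has a small second coordinate, then they are nearly orthogonal. It therefore suffices to find a stream that imposes these two constraints in turn. The whole proof, including the construction, is Appendix A.2, and it uses no other result. The remaining statements show that the bound is tight. We do not treat the separate lemmas of Hara and Yoshida on spectral clustering.

**Related work** The plan of making two axes take turns as the best direction is due to earlier work. Hara and Yoshida (2026, Appendix A.3) use the stream $\boldsymbol e_1,\boldsymbol e_2,\boldsymbol e_1,\boldsymbol e_2,\dots$. They parametrize the output by an angle, compute its loss separately at odd and even steps, solve for the admissible arcs, and compute the distance between those arcs. However, their covariance matrix at an even step $t$ is $(t/2)I$, so its eigenvalue gap is $0$, whereas their calculation uses the value $1$. In fact, the constant output $\boldsymbol e_1$ is exactly optimal throughout that stream, so a different instance is needed. We change the weights of the input vectors, and we replace the analysis of angles and arcs by a bound on a two-term inner product.

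Woodruff and Zhou (2026, Theorem 1.4) give an $\Omega(\frac k\varepsilon\log\frac nk)$ recourse bound for algorithms that approximate the *residual* error within a factor $1+\varepsilon$. In the plane, this allows a loss of $\varepsilon$ times the smaller eigenvalue, which is a stricter requirement than the one studied here. Their construction alternates between coordinate subspaces in phases, with the optimal cost growing by a factor $1+O(\varepsilon)$ per phase. Our argument needs no phases or growth rate, and our stream does not depend on $\varepsilon$. Its weights come from a classical example in online learning, recalled in Section 2.

**Notations** The standard basis vectors are $\boldsymbol e_1,\boldsymbol e_2,\dots$, and $\boldsymbol x\otimes\boldsymbol x:=\boldsymbol x\boldsymbol x^\top$. If $W$ has orthonormal columns, then $\Pi_W:=WW^\top$. For a positive semidefinite matrix $C$, we write $\lambda_1(C)$ for its largest eigenvalue and $\|C\|_{F_k}$ for the sum of its $k$ largest eigenvalues.

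Appendix A contains the proofs.

## 2 LEAPFROG STREAM

For an integer $t\ge0$, let $\boldsymbol u_t:=\boldsymbol e_1$ if $t$ is odd and $\boldsymbol u_t:=\boldsymbol e_2$ if $t$ is even. The *leapfrog stream* is

$$
\boldsymbol v^{(1)}:=\boldsymbol u_1,\qquad \boldsymbol v^{(t)}:=\sqrt2\,\boldsymbol u_t\quad(t\ge2).
$$

Its covariance matrices are

$$
\mathrm{diag}(1,0),\quad \mathrm{diag}(1,2),\quad \mathrm{diag}(3,2),\quad \mathrm{diag}(3,4),\quad\dots
$$

At every step, the axis that trailed by one takes the lead by one.

**Connection to Follow-the-Leader** A half-weight first round followed by alternating full-weight rounds is the standard bad example for Follow-the-Leader (Kalai and Vempala, 2005; Shalev-Shwartz, 2012). Woodruff and Zhou (2026, Section 1.2.2) use a similar example to show that the exact top direction can change at every step. Here we show that every approximate solution must also move at each of the first $\Omega(1/\varepsilon)$ steps.

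## 3 CONSISTENT PCA

At step $t=1,\dots,n$, an algorithm receives $\boldsymbol v^{(t)}\in\mathbb{R}^p$ and outputs $W^{(t)}\in\mathbb{R}^{p\times k}$ with orthonormal columns. Let $C^{(t)}:=\sum_{i=1}^t\boldsymbol v^{(i)}\otimes\boldsymbol v^{(i)}$ and $g_t(W):=\mathrm{tr}(W^\top C^{(t)}W)$. The two quantities of interest are

- the captured variance $g_t(W^{(t)})$, whose largest possible value is $\|C^{(t)}\|_{F_k}$, and
- the inconsistency $\sum_{t=2}^n\|W^{(t)}-W^{(t-1)}\|_F^2$.

When $k=1$, we denote the output by $\boldsymbol w^{(t)}$.

### 3.1 Algorithm of Hara and Yoshida (2026)

We first recall the upper bound that the theorem is meant to match. Fix $\lambda>0$, and let $W^{(1)}$ maximize $g_1$. For $t\ge2$, the algorithm selects a $k$-dimensional subspace maximizing

$$
g_t(W)-\frac\lambda2\|\Pi_W-\Pi_{W^{(t-1)}}\|_F^2 .
$$

Its output $W^{(t)}$ is an orthonormal basis of that subspace nearest to $W^{(t-1)}$ in Frobenius norm.

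**Lemma 3.1** (Hara and Yoshida, 2026, Lemmas 3.1 and 3.2). *The outputs satisfy $g_t(W^{(t)})\ge\|C^{(t)}\|_{F_k}-\lambda k$ for every $t$, and*

$$
\sum_{t=2}^n\|W^{(t)}-W^{(t-1)}\|_F^2\le\sum_{t=2}^n\|\Pi_{W^{(t)}}-\Pi_{W^{(t-1)}}\|_F^2\le\frac{2g_n(W^{(n)})}{\lambda}.
$$

The choice $\lambda=\varepsilon\|C^{(n)}\|_{F_k}/k$ thus gives inconsistency at most $2k/\varepsilon$, together with the additive guarantee

$$
g_t(W^{(t)})\ge\|C^{(t)}\|_{F_k}-\varepsilon\|C^{(n)}\|_{F_k}\qquad(t=1,\dots,n).\tag{1}
$$

### 3.2 Lower Bounds

The following is Theorem 3.3 of Hara and Yoshida (2026), with the worst-case input and the dependence on $n$ made explicit.

**Theorem 3.2.** *Let $\varepsilon>0$, $n\ge1$, and $m:=\min\{n,\lfloor1/(16\varepsilon)\rfloor\}$. On the leapfrog stream, any unit vectors $\boldsymbol w^{(1)},\dots,\boldsymbol w^{(n)}\in\mathbb{R}^2$ with*

$$
\langle\boldsymbol w^{(t)},C^{(t)}\boldsymbol w^{(t)}\rangle\ge(1-\varepsilon)\max_{\|\boldsymbol w\|=1}\langle\boldsymbol w,C^{(t)}\boldsymbol w\rangle\qquad(t=1,\dots,n)\tag{2}
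$$

*satisfy*

$$
\sum_{t=2}^n\|\boldsymbol w^{(t)}-\boldsymbol w^{(t-1)}\|^2\ge m-1.
$$

*In particular, the inconsistency is at least $1/(32\varepsilon)$ whenever $\varepsilon\le1/64$ and $n\ge1/(16\varepsilon)$.*

Any bound of this kind requires $n=\Omega(1/\varepsilon)$, since one step contributes at most $4$. Hara and Yoshida take $n=\lfloor1/(4\varepsilon)\rfloor$, which the theorem covers. The statement concerns every feasible sequence of outputs. It therefore applies to algorithms that know the stream in advance, and to each run of a randomized algorithm that satisfies (2).

The published argument aims at slightly more than the published statement: its inputs are unit vectors, and it invokes only the additive guarantee (1), which is weaker than (2). Our proof gives this version as well.

**Corollary 3.3.** *Let $0<\varepsilon\le1/16$, $m:=\lfloor1/(16\varepsilon)\rfloor$, and $n:=2m-1$. On the first $n$ vectors of the stream $\boldsymbol e_1,\boldsymbol e_2,\boldsymbol e_2,\boldsymbol e_1,\boldsymbol e_1,\boldsymbol e_2,\boldsymbol e_2,\dots$ in $\mathbb{R}^2$, any outputs satisfying (1) with $k=1$ have inconsistency at least $(m-1)/2$.*

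Hara and Yoshida also remark that their upper bound is tight for every constant $k$, although their theorem concerns $k=1$. To justify the remark, we apply the same argument to the normal vector of a hyperplane.

**Corollary 3.4.** *Let $k\ge1$, $0<\varepsilon\le1/(16k)$, and $m:=\lfloor1/(16k\varepsilon)\rfloor$. There is a stream of $m+k-1$ vectors in $\mathbb{R}^{k+1}$ on which any outputs satisfying (1) have inconsistency at least $3(m-1)/4$.*

## 4 CONCLUSIONS

The $\Omega(1/\varepsilon)$ lower bound for consistent PCA follows from one formula for the covariance matrix and one estimate of an inner product. Together with Lemma 3.1, the argument shows that the optimal worst-case inconsistency under (1) is $\Theta(1/\varepsilon)$ for each fixed $k$, when $\|C^{(n)}\|_{F_k}$ is known in advance. These bounds leave the optimal dependence on $k$ undetermined.

# Appendix

## A Proofs

### A.1 Proof of Lemma 3.1

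This is a condensed form of the argument of Hara and Yoshida. None of the lower bounds depends on it.

*Proof.* The penalty lies in $[0,\lambda k]$, so comparison with a maximizer of $g_t$ gives the first claim. Comparison with $W^{(t-1)}$, together with $g_t\ge g_{t-1}$, gives

$$
\frac\lambda2\|\Pi_{W^{(t)}}-\Pi_{W^{(t-1)}}\|_F^2\le g_t(W^{(t)})-g_{t-1}(W^{(t-1)}).
$$

The right-hand sides telescope to at most $g_n(W^{(n)})$.

Finally, take a polar decomposition $(W^{(t)})^\top W^{(t-1)}=RS$, with $R$ orthogonal and $S\succeq0$. Both factors on the left have operator norm $1$, so $S\preceq I$. By the choice of basis,

$$
\begin{aligned}
\|W^{(t)}-W^{(t-1)}\|_F^2&\le\|W^{(t)}R-W^{(t-1)}\|_F^2=2k-2\,\mathrm{tr}\,S\\
&\le2k-2\,\mathrm{tr}\,S^2=\|\Pi_{W^{(t)}}-\Pi_{W^{(t-1)}}\|_F^2.\qquad\square
\end{aligned}
$$

### A.2 Proof of Theorem 3.2

*Proof.* The stream is $\boldsymbol e_1,\sqrt2\boldsymbol e_2,\sqrt2\boldsymbol e_1,\sqrt2\boldsymbol e_2,\dots$. Thus $C^{(1)}=\mathrm{diag}(1,0)$, and each later vector adds $2$ to the smaller diagonal entry. Hence

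$$
C^{(t)}=tI-\boldsymbol u_{t-1}\otimes\boldsymbol u_{t-1},\tag{3}
$$

where $\boldsymbol u_{t-1}$ alternates between the two axes. Since $\lambda_1(C^{(t)})=t$, requirement (2) says exactly that

$$
\langle\boldsymbol w^{(t)},\boldsymbol u_{t-1}\rangle^2\le\varepsilon t .
$$

Let $2\le t\le m$, so that $\varepsilon t\le1/16$. Then each of the two coordinates has absolute value at most $1/4$ in one of the unit vectors $\boldsymbol w^{(t-1)},\boldsymbol w^{(t)}$. Therefore

$$
\|\boldsymbol w^{(t)}-\boldsymbol w^{(t-1)}\|^2=2-2\langle\boldsymbol w^{(t)},\boldsymbol w^{(t-1)}\rangle\ge2-2\left(\tfrac14+\tfrac14\right)=1.
$$

Summing over $t=2,\dots,m$ proves the theorem. $\square$

### A.3 Proof of Corollary 3.3

*Proof.* This stream replaces each $\sqrt2\,\boldsymbol u_t$ by two copies of $\boldsymbol u_t$, so its covariance matrix after $2t-1$ steps is the right-hand side of (3). In particular, $\lambda_1(C^{(n)})=m$, and (1) gives

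$$
\langle\boldsymbol w^{(2t-1)},\boldsymbol u_{t-1}\rangle^2\le\varepsilon m\le\tfrac1{16}\qquad(t=1,\dots,m).
$$

As in Appendix A.2, $\|\boldsymbol w^{(2t-1)}-\boldsymbol w^{(2t-3)}\|\ge1$ for $2\le t\le m$. The two moves between these outputs have total length at least $1$, so their squared lengths sum to at least $1/2$. These $m-1$ pairs of moves are disjoint. $\square$

### A.4 Proof of Corollary 3.4

*Proof.* Present the $k-1$ vectors $\sqrt m\,\boldsymbol e_3,\dots,\sqrt m\,\boldsymbol e_{k+1}$, followed by the first $m$ leapfrog vectors in the first two coordinates. Index the last $m$ steps by $t=1,\dots,m$. Then $C^{(t)}$ has eigenvalue $t-1$ on $\boldsymbol u_{t-1}$, and its other eigenvalues are at least $t$. The final matrix satisfies $\|C^{(m)}\|_{F_k}=km$.

Let $\boldsymbol z_t$ be a unit vector orthogonal to the columns of $W^{(t)}$. We have $g_t(W^{(t)})=\mathrm{tr}\,C^{(t)}-\langle\boldsymbol z_t,C^{(t)}\boldsymbol z_t\rangle$ and $\|C^{(t)}\|_{F_k}=\mathrm{tr}\,C^{(t)}-(t-1)$. Hence (1) gives

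$$
1-\langle\boldsymbol z_t,\boldsymbol u_{t-1}\rangle^2\le\langle\boldsymbol z_t,C^{(t)}\boldsymbol z_t\rangle-(t-1)\le\varepsilon km\le\tfrac1{16}.
$$

So the component of $\boldsymbol z_t$ orthogonal to $\boldsymbol u_{t-1}$ has norm at most $1/4$. For $t\ge2$, the same bound at step $t-1$ gives $|\langle\boldsymbol z_{t-1},\boldsymbol u_{t-1}\rangle|\le1/4$, since $\boldsymbol u_{t-1}\perp\boldsymbol u_{t-2}$. Thus $|\langle\boldsymbol z_t,\boldsymbol z_{t-1}\rangle|\le1/2$, and

$$
\|W^{(t)}-W^{(t-1)}\|_F^2\ge\|(W^{(t)}-W^{(t-1)})^\top\boldsymbol z_t\|^2=1-\langle\boldsymbol z_t,\boldsymbol z_{t-1}\rangle^2\ge\tfrac34 .
$$

Summing over $t=2,\dots,m$ completes the proof. $\square$
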